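# Nearly optimal data-dependent cells for a bivariate histogram

Claude

*Autonomous unpublished manuscript*

We find the exponent of the least error of a bivariate histogram whose cells are convex polygons that may depend on the sample. The heights are the usual ones, relative frequency divided by area. For a Lipschitz density on the unit square that is bounded away from zero, the least integrated squared error has expectation at most $n^{-1+o(1)}$. The exponent is exact if the density also has a smooth nondegenerate interior mode. It follows that, for densities bounded away from zero, a histogram with cells computed from the data attains the minimax rate over Hölder classes of any order $s\ge1$.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $I=[0,1]^2$, with empirical distribution $F_n$. A *partition* is a finite family $Q$ of convex polygons, the cells, with union $I$, with disjoint interiors, and with no observation on their boundaries. The histogram is
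$$H_n(x|Q):=F_n(R)/|R|,\qquad x\in R\in Q,$$
where $|R|$ denotes area. Its least integrated squared error is
$$\mathrm{ISE}_n^*:=\inf_Q\int_I\big(H_n(x|Q)-f(x)\big)^2dx.\tag{1.1}$$

Kogure (1987) asked how accurate a histogram can be when its cells are unrestricted. For smooth densities on the line, and cells fixed before sampling, he showed that the least mean integrated squared error is asymptotic to $\frac32 6^{-1/3}n^{-2/3}\int|ff'|^{2/3}$. He also raised the problem of choosing the cells from the data.

In the plane a regular grid gives the rate $n^{-1/2}$ [Scott (1992)]. With $k$ thin convex cells the squared bias for a smooth density can be made $O(k^{-4/3})$, and in general no smaller in order [Davydov (2012); Davydov, Kozynenko and Skorokhodov (2020)]. Balancing this against a variance of order $k/n$ gives $n^{-4/7}$, which is slower than the rate $n^{-2/3}$ of an ordinary kernel estimate. The theory of data-based cells gives consistency [Lugosi and Nobel (1996)] and comparisons with the best fixed partition in a list [Stone (1985); Baraud and Birgé (2009)].

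In (1.1) the cells are chosen after the sample is seen. We show that they can then be almost as small as the spacing of the observations, and can still be placed so that the sampling error cancels in every cell.

The closest results we know are geometric. Matching theorems move the observations to a regular array over distances of order $n^{-1/2}$, up to logarithms [Ajtai, Komlós and Tusnády (1984); Leighton and Shor (1989)]. However, the region assigned to a point need not contain it. Holroyd and Martin (2014) construct connected cells of equal area that contain their Poisson points, but these cells are not convex. Carlsson, Armbruster and Ye (2010) divide a convex polygon into convex pieces of equal area with one given point in each, but these pieces need not have small diameter. We need cells that contain their points, are convex and are small.

We use two conditions.

(C.1) For some $B$, the density $f$ has Lipschitz constant at most $B$, and $f\ge1/B$ on $I$.

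(C.2) The density $f$ is twice continuously differentiable near an interior point at which its gradient vanishes and its Hessian is negative definite.

## 2. Asymptotic behaviour of the least error.

**THEOREM 1.** *Assume* (C.1), *and let $\varepsilon,A>0$. There is $C=C(B,\varepsilon,A)$ such that, with probability at least $1-Cn^{-A}$, some partition $Q$ satisfies*
$$\max_{R\in Q}\operatorname{diam}R\le Cn^{-1/2+\varepsilon},\qquad \|H_n(\cdot|Q)-f\|_\infty\le Cn^{-1/2+\varepsilon}.\tag{2.1}$$
*When $f\equiv1$, we can also require $H_n(\cdot|Q)\equiv1$. If* (C.1) *and* (C.2) *both hold, then $\liminf nE\,\mathrm{ISE}_n^*>0$, and hence*
$$E\,\mathrm{ISE}_n^*=n^{-1+o(1)}.\tag{2.2}$$

The partition in Theorem 1 depends on $f$. The next result removes this dependence.

**THEOREM 2.** *Let $1\le p<\infty$, and let $\hat f_n$ be any estimator with values in $L_p(I)$. There is a partition $\hat Q$, determined by the sample and $\hat f_n$, such that under* (C.1)
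$$\|H_n(\cdot|\hat Q)-f\|_p\le2\|\hat f_n-f\|_p+r_n,\qquad Er_n^2\le C(B,\varepsilon)n^{-1+\varepsilon}$$
*for every $\varepsilon>0$.*

For example, consider the densities in a Hölder ball of order $s\ge1$ that are bounded below by a positive constant. Let $\hat f_n$ be the usual piecewise polynomial projection estimate. Then the histogram has mean integrated squared error $O(n^{-s/(s+1)})$, the minimax rate, however large $s$ is. Both theorems are existence results. We obtain neither usable constants nor an efficient algorithm.

Theorem 1 rests on two propositions about polygons that need not be convex. Given a finite point set and an *intensity* $m>0$, let $\#R$ be the number of points in $R$, and define the *charge*
$$D(R):=\#R-m|R|.$$
A region is *balanced* if its charge is zero. A *resolution* of a region is a partition of it into balanced convex polygons.

For an integer $\kappa$, a *$\kappa$-model* is a region $\Omega$ of diameter at most 1 with random points, as follows.

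- The region is the union of at most $\kappa$ nonoverlapping triangles, each of area at least $1/\kappa$.
- The triangles are connected through common boundary segments of length at least $1/\kappa$.
- Each triangle $T$ holds a prescribed number of independent uniform points, with $|D(T)|\le\kappa\sqrt m$ and $D(\Omega)=0$.

Let $u(\kappa,m)$ be the supremum, over these models, of the probability that $\Omega$ has no resolution.

**PROPOSITION 1.** *For each $\kappa$, $u(\kappa,m)\to0$ as $m\to\infty$.*

**PROPOSITION 2.** *For each $A>0$ there are $C_A$ and $b$ such that $u(\kappa,m)\le C_A\kappa^bm^{-A}$ for all $\kappa$ and $m$.*

There are three main ideas.

(i) A curve that oscillates on $J$ scales, with slopes $O(J^{-7/5})$, can transfer a charge of order $\sqrt m$ between two regions. We take this curve from the lower bounds for matching in Shor (1986) and Leighton and Shor (1989). We show that all its corners can be removed by balanced cuts with slopes of order at least $J^{-6/5}$. The cuts are steeper than the curve, so the pieces are convex.

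(ii) A much larger transfer can be shared among many thin triangles that follow its direction.

(iii) A small region that has no resolution can usually be enclosed in a single balanced convex cell.

## 3. Proofs.

The letters $c,C$ denote positive constants that may change from line to line. For a given model, all our cuts come from a countable family, so almost surely no point lies on a cut.

An *exploration* examines the points in a growing set, and decides how to continue from what it has seen. If a polygon holds a fixed number of independent uniform points, then the points left by an exploration are conditionally independent and uniform in the unexamined part. We use two further standard facts.

(F1) Suppose that such a polygon $T$ has $|D(T)|\le S\sqrt{m|T|}\le m|T|/2$, and that at least a fraction $\delta$ of $T$ stays unexamined. Then an event determined by the exploration has at most $C\delta^{-1/2}e^{S^2}$ times its probability under a Poisson process of intensity $m$. Indeed, the likelihood ratio is a quotient of two Poisson probabilities, to which Stirling's formula applies.

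(F2) Let $Z(t)=z+\mathcal N(t)-t$, where $\mathcal N$ is a counting process. Then $Z$ hits every level that it crosses from above. If $z=o(\sqrt m)$ and $\mathcal N$ has intensity $1+O(m^{-1/2})$, then $o(\sqrt m)$ visits to zero take time $o_P(m)$. For intensity 1 this follows from Donsker's theorem and the $t^{-1/2}$ tail of the return time of a centered random walk. The general case follows by change of measure.

### Proof of Proposition 1.

*Step 1. Surface charges.* Take the middle third of each connecting segment. Cut each triangle from its centroid to its vertices, and to the midpoints of the gaps between these thirds on each side. Take the middle thirds of the new segments as well, and call all these thirds *contacts*. Each side of a new triangle holds at most one contact, at distance at least $c$ from the vertices. Count the points in the new triangles. Their charges are $O_P(\sqrt m)$, so we may assume that they are $O(\sqrt m)$.

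Using a spanning tree, choose flows of size $O(\sqrt m)$ through the contacts so that the net outflow of each triangle equals its charge. Record a flow $q$ by spreading a *surface charge* $-q$ evenly on the side of the contact that it leaves, and $+q$ on the other side. The *total charge* of a region is its charge plus the surface charge on the inner side of its boundary. Every triangle now has total charge zero.

We remove the contacts in stages. In an intermediate *state*, the remaining contacts are divided into boundedly many parts of length at least $c$, and each part separates two *rooms*. A room is a convex polygon in $\Omega$ of area at least $c$ and total charge zero. It holds a prescribed number of independent uniform points, and all its surface charge comes from one of the initial triangles.

We claim that the union of the rooms has a resolution with probability tending to 1, uniformly over states with given bounds. We use induction on the number of contacts and, within this, on the number of parts of the first contact. If there are no contacts, the rooms are balanced and there is nothing to prove. Constants may depend on the bounds of the state.

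*Step 2. A curve that transfers the charge.* Let $e$ be an end part of the first contact. After an isometry, $e=[-w,4w]\times\{0\}$, the other parts of this contact lie to its right, and a flow $q\sqrt m\ge0$ passes through $e$ from the room $P$ above to the room $P'$ below. Erase the surface charge on $e$. The two rooms then have total charges $\pm q\sqrt m$. For a large integer $J$ put
$$\sigma=(C_1/J)^2,\quad \eta=2\sigma J^{3/5},\quad \alpha=J^{-1/10},\quad N=8^J,\quad L=\lceil\alpha\sqrt m/N\rceil,$$
where $C_1$ is so large that $J':=\lfloor qw^{-1}(16\pi/\sigma)^{1/2}\rfloor\le J$. In Steps 2–4, limits are taken as $m\to\infty$ and then $J\to\infty$, and constants do not depend on $J$.

Start with the edge $[0,w]\times\{0\}$ and perform $J$ rounds. In each of the first $J'$ rounds, treat every edge whose absolute slope is at most $\sigma J^{3/5}$ as follows. Let $\ell$ be its horizontal length. Moving its midpoint up or down by $\sigma\ell/2$ gives two paths that bound a parallelogram. The *test region* $V$ is this parallelogram shrunk by the factor $1/2$ about its center, so $|V|=\sigma\ell^2/8$. Replace the edge by the upper path if $D(V)>0$, and by the lower path otherwise. At the end of every round, divide each edge, or its replacement, into eight edges of equal horizontal length.

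The final curve has vertices $v_0,\dots,v_N$ and absolute slopes at most $\eta$. Extend it along the axis. It divides $P\cup P'$ into an upper part $P_+$ and a lower part $P_-$. The curve over $[0,w]$ and all test regions lie in $\Sigma=[0,w]\times[-\eta,\eta]$, and $\Sigma\subset P\cup P'$ for large $J$.

A test region is at vertical distance $\sigma\ell/4$ from both paths, whereas all later displacements add up to at most $\sigma\ell/14$. Hence the test regions are disjoint. Those with $D(V)\le0$ lie in $P_+$, and the others lie in $P_-$.

Suppose for the moment that the points are Poisson. The conditional mean of $\min(D(V),0)$ is $-(1+o(1))\ell(m\sigma/16\pi)^{1/2}$. The sum of these variables differs from the sum of their conditional means by a martingale of variance at most $m|\Sigma|$. Given the points, the slope above a uniform $x\in[0,w]$ performs a stopped simple random walk with step $\sigma$. By Kolmogorov's inequality, the untreated edges in any of the first $J'$ rounds have total horizontal length at most $wJ^{-1/5}$. The rest of $\Sigma\cap P_+$ has charge $O_P(\sqrt{m\eta})$, and so does $\Sigma\cap P$. Therefore
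$$D(P_+)-D(P)=-q\sqrt m+o_P(\sqrt m).$$
By (F1) this also holds for the actual points. Thus $P_+$ and $P_-$ have total charges $\rho$ and $-\rho$, where
$$\rho=o_P(\sqrt m).\tag{3.1}$$

*Step 3. Removing the corners of the curve.* Take independent integers $\nu_1,\dots,\nu_N$ uniform on $(L,2L]$, and $\nu_0$ uniform on $(NL,2NL]$. For $i=0,\dots,N$ in turn, rotate a ray clockwise about $v_i$ through what remains of $P_+$. Start from the direction of $v_{i-1}$, or from the negative axis if $i=0$. Stop at the $\nu_i$th return of the total charge of the swept piece to zero, and cut this piece off. Write the final direction as $(-\beta_i,1)$, with $\beta_i=\infty$ if the ray has not risen above the horizontal. Treat $P_-$ in the mirror-image way, with new integers.

Abandon the construction if some $\beta_i>1/(2\eta)$, or if the unswept area of $P_+\setminus\Sigma$ falls to a small constant $\delta$. Until then no ray passes the direction $(1/(2\eta),1)$, since only area $O(\eta)$ lies beyond it. So each cutting line meets the curve just once, and each piece is convex. We show that abandonment is unlikely.

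Measure time by
$$t=m\,(\text{swept area})-(\text{swept surface charge}).$$
The pivots are at distance at least $c$ from the lines of the other contacts of the room, and the rays do not meet the other parts of the first contact. Hence $dt=(1+O(m^{-1/2}))\,m\,d(\text{area})$. The total charge swept so far, $Z(t)$, is the number of swept points minus $t$.

Under the Poisson law, condition on the curve. This conditions the count in each test region of $P_+$ to be below a threshold, and the count in each test region of $P_-$ to be above one. By Bayes' formula, the intensity of the swept points, given the past of the sweep, is at most $1+Cm^{-1/2}$ in $P_+$ and at least $1-Cm^{-1/2}$ in $P_-$. After abandonment, continue $Z$ artificially with intensity 1.

Given the past, an excursion of $Z$ between consecutive zeros in $P_+$, of duration $\tau$, satisfies
$$P\{\max Z\ge\tfrac12\delta\sqrt m\}\le C_\delta m^{-1/2},\qquad Ee^{-s\tau}\le e^{-c\sqrt s}\quad(1/m\le s\le1).\tag{3.2}$$
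Indeed, the excursion is negative until it jumps into $(0,1)$, and positive afterwards. For the first bound, apply optional stopping from this jump onwards to the submartingale $e^{-\lambda Z}$, where $\lambda$ is a large multiple of $m^{-1/2}$. For the second, with probability at least $c$ no point arrives in the first unit of time, so that $Z=-1$. Since $e^{c\sqrt sZ(t)-st}$ is a supermartingale for small $c$, the remaining duration then has Laplace transform at most $e^{-c\sqrt s}$.

In $P_-$, (3.2) holds with $-Z$ in place of $Z$. For the first bound use $e^{\lambda Z}$ up to the jump. For the second use $e^{-c\sqrt sZ(t)-st}$, after the event, of probability at least $c$, that two points arrive within time $1/2$.

*The area does not run out.* There are at most $4NL\sim4\alpha\sqrt m$ excursions. By (3.2), with probability tending to 1,
$$Z<\tfrac12\delta\sqrt m\quad\text{throughout the sweeps in }P_+.\tag{3.3}$$
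The unswept part of $\Sigma\cap P_+$ always has conditional mean charge at most zero. Its charge minus this mean is the remaining increment of the Doob martingale of $D(\Sigma\cap P_+)$, which has variance at most $Cm|\Sigma|$ given the curve. So its charge is at most $o_P(\sqrt m)$, uniformly in time. By (F1), both conclusions hold for the actual points.

Let $a$ be the unswept area outside $\Sigma$. The unswept surface charge is at most $C(a+|\Sigma|)\sqrt m$. This is because an unswept portion of another contact spans a triangle with $(2w,0)$ that is unswept outside $\Sigma$, while the other parts of the first contact have nonpositive surface charge.

Given the points in $\Sigma$, the number of unswept points outside $\Sigma$, as a function of $a$, is a uniform empirical counting process. We continue it to $a=0$ after the sweeps end. Its charge, divided by $\sqrt m$, is asymptotically a Brownian bridge plus a linear term of slope $O_P(1)$. Fix $\epsilon>0$. By the oscillation of the bridge near $a=0$, we can choose $\delta$, independent of $J$, so that with probability at least $1-\epsilon$ this charge is below $-(Ca+\delta)\sqrt m$ for some $a\ge2\delta$.

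Now $Z$ equals $\rho$ minus the unswept total charge. If the sweeps reached this value of $a$, we would have $Z\ge(\delta-o_P(1))\sqrt m$, contrary to (3.3). The argument for $P_-$ is the same with the signs reversed.

*The cuts are steep.* Suppose that cut $i\ge1$ has been made, and replace $\beta_i$ by $\min\{\beta_i,1/(2\eta)\}$. Consider the blocks
$$\mathcal B_r=\{k:2^r\le i+1-k<2^{r+1}\},\qquad r\ge0,$$
that lie in $[1,i]$. Let $\beta^{(r)}$ be the least $\beta_k$ in $\mathcal B_r$. For the first $r$ beyond this range put $\beta^{(r)}=\beta_0$. Let $\Theta_r$ be the duration of the sweeps in $\mathcal B_r$, and put $Y_r=(2^rL)^2/\Theta_r$.

Project a point above the curve onto the curve, parallel to $(-\beta,1)$, where $|\beta|\le1/(2\eta)$. The image moves to the right as $\beta$ increases. Let $j$ be an index attaining $\beta^{(r+1)}$, and suppose that $\beta^{(r)}>\beta_j$. Every piece in $\mathcal B_r$ lies to the right of cut $j$ and to the left of its own cut. Its points therefore project between $v_j$ and $v_i$, both for $\beta=\beta_j$ and for $\beta=\beta^{(r)}$.

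For each of these two values, $x+\beta y$ is thus confined to an interval of length $\frac32\,2^{r+2}w/N$. The pieces lie in a parallelogram of area at most $C4^rN^{-2}/(\beta^{(r)}-\beta_j)$. Their total area is at least $\Theta_r/(2m)$, so
$$\beta^{(r)}-\beta^{(r+1)}\le C\alpha^{-2}Y_r.$$
If $\beta_0>0$, piece 0 has area at most $1/\beta_0$. Hence $\beta_0\le C\alpha^{-2}Y_*$, where $Y_*$ is $(NL)^2$ divided by the duration of sweep 0. Summing,
$$\beta_i\le C\alpha^{-2}\Big(Y_*+\sum_rY_r\Big).\tag{3.4}$$

Each $Y$ has the form $h^2/\Theta$, where $\Theta$ is the duration of at least $h$ excursions and $h\le2\alpha\sqrt m$. Also $Y\le h$. Markov's inequality and (3.2), with $\sqrt s=cy/(2h)$, give
$$P(Y>y\mid\text{past})\le e^{-c'y},\qquad y\ge1.$$
There are at most $3J+2$ terms in (3.4), and they belong to successive time intervals. Their sum therefore exceeds $CJ$ with probability at most $16^{-J}$. By a union bound over $0\le i\le8^J$ and (F1), with probability tending to 1 all cuts satisfy
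$$\beta_i\le CJ^{6/5}=o(1/\eta).$$
Altogether, the probability of abandonment on either side is at most $2\epsilon+o(1)$.

*Step 4. Exact balance.* The two remainders are convex, have area at least $\delta$, and have total charges $\pm\rho$. They share the segment $[w,4w]\times\{0\}$. They meet no test region, because test regions lie in $\{|y|\le\eta(w-x)\}$. So their points are conditionally independent and uniform.

In the upper remainder, grow a triangle on the base $[2w,3w]\times\{0\}$ by moving its apex from the midpoint towards a highest vertex. Stop at the $\nu$th time that the rest has total charge zero. Then rotate a ray clockwise about the apex, starting along the left side of the triangle. Stop at the $\nu'$th zero of the swept total charge after the ray has passed the prolongation of the right side. Here $\nu,\nu'$ are independent and uniform on $(NL,2NL]$. Do the same below.

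By (3.1), (F1) and (F2), these four sweeps use area $o_P(1)$. Hence, with probability tending to 1, the ray stops before the prolongation of the left side, and it cuts the rest into two convex pieces of total charge zero. The two triangles form a convex quadrilateral. It is balanced, because every other piece of $P\cup P'$ has total charge zero. The part $e$ has now been removed.

*Step 5. The law of the new state.* Fix $J$ so that Steps 2–4 fail with probability at most $3\epsilon$ for large $m$. Constants may now depend on $J$. The pieces that border a remaining contact become rooms, and the others become cells.

There were $p=2(N+3)$ sweeps. The geometric outcome is determined by the curve, which has boundedly many possibilities, and by the integer parts $k_1,\dots,k_p\le2m$ of the durations. Indeed, given the earlier geometry, the possible durations of a sweep are all congruent modulo 1.

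Fix an outcome. Let $u'$ be the probability that its rooms, together with the untouched rooms, have no resolution when filled with the required numbers of independent uniform points. Then
$$P(\text{this outcome, and the new rooms have no resolution})\le Cu'\prod_{i=1}^p\{m(1+k_i)\}^{-1/2}.\tag{3.5}$$

To prove this, regard the points in $P\cup P'$ as Poisson, conditioned on $\#P$ and $\#P'$. The conditioning event has probability at least $c/m$. Given all the points, the random integers produce the outcome with probability at most $Cm^{-p/2}$. The outcome divides $P\cup P'$ into $p+2$ regions, and it forces the count in each region other than the two triangles. Given the points in those regions, $\#P$ and $\#P'$ force the counts in the triangles too. A specified count has probability at most $C(1+k_i)^{-1/2}$ in the $i$th swept region, and at most $Cm^{-1/2}$ in each of the two final remainders. Given their counts, the Poisson points in the regions are independent and uniform. Multiplying these bounds gives (3.5).

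The same argument bounds the probability of the outcome alone by (3.5) with $u'=1$. The sum of the products in (3.5) over all outcomes is bounded.

Discard the outcomes in which a cut meets a remaining contact within distance $\theta$ of an earlier cut or of the end of a part. This confines some $k_i$, given the earlier ones, to $O(\theta m)$ values. So the discarded outcomes have probability $O(\sqrt\theta)$, which is less than $\epsilon$ for small $\theta$.

The other outcomes are states with uniform bounds. In particular, a new room other than a remainder contains a pivot and a contact segment of length at least $\theta$, and so has area at least $c\theta$. By induction $u'\to0$ uniformly over these outcomes. The upper limit of the failure probability is thus at most $4\epsilon$, and $\epsilon$ is arbitrary. □

### Four lemmas.

The *regular $k$-subdivision* of a triangle is its division into $k^2$ congruent triangles by lines parallel to its sides. Apply it to every triangle of a model. Let $\mathcal E_k$ be the event that some small triangle lies in no cell of any resolution of $\Omega$.

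**LEMMA 1.** *For fixed $\kappa$ and $A$, we have $\limsup_{m\to\infty}\sup P(\mathcal E_k)\le C(\kappa,A)k^{-A}$, where the supremum is over $\kappa$-models.*

PROOF. Fix an integer $d$, and let $k$ be large. Constants may depend on $\kappa$ and $d$. Use affine coordinates in which a given triangle $T$ of the model is equilateral with side 1. A small triangle of $T$ lies in a translate $T_0\subset T$ of $(2/k)T$ made of four small triangles. The set $T_0\cap\partial T$ is connected or empty.

Choose a vertex of $T$ nearest to the centroid of $T_0$. From this centroid draw $d$ segments of length $1/5$, in fixed distinct directions within $10^\circ$ of the direction of the median from that vertex. They lie in the interior of $T$. As $z$ moves out along a segment, the convex set $G_z=\operatorname{conv}(T_0\cup\{z\})$ increases. Outside a disc $U$ of radius $C/k$ about the centroid, the sets belonging to different segments are disjoint.

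Under the Poisson law the $d$ processes $D(G_z\setminus U)/\sqrt m$ are independent. They converge to Brownian motions run for time at least $c/k$. Each of them exceeds $2k^{-3/4}$ and later falls below $-2k^{-3/4}$, except with limiting probability $Ck^{-1/4}$. Also $\sup_z|D(G_z\cap U)|\le k^{-3/4}\sqrt m$, except with limiting probability $Ce^{-c\sqrt k}$. By (F1) and (F2), some $G_z$ with $z\notin U$ is balanced, except with limiting probability $Ck^{-d/4}$.

For each segment separately, explore up to the first such $z$, if there is one. The remaining points are uniform. If the constant in the radius of $U$ is large, the tangents from $z$ touch the same two vertices of $T_0$ for all $z\notin U$ on the segment. Hence the regions $\Omega\setminus G_z$ are connected and form a compact family of nondegenerate polygons. Triangulate and count the points. This gives a $\kappa'$-model with $\kappa'$ bounded in probability as $m\to\infty$. By Proposition 1 it has a resolution with probability tending to 1, and we add $G_z$ as a cell.

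Summing over the small triangles gives the bound $Ck^{2-d/4}$. □

Two nonoverlapping triangles are *$\gamma$-linked* if they share a segment making up at least $1/\gamma$ of a side of each, and their convex hull has at most $\gamma$ times the area of each. This notion is affine invariant. A *$\gamma$-mesh* is a finite family of nonoverlapping triangles connected by such links.

A *flow* on a mesh is an antisymmetric function $q$ on linked pairs with $\sum_{T'}q(T,T')=D(T)$. Its *load* is $\max|q(T,T')|/\sqrt{m|T|}$. The *relative charge* of $T$ is $|D(T)|/\sqrt{m|T|}$.

**LEMMA 2.** *There is an absolute constant $\gamma_0$ with the following property. Let $T,T'$ lie on opposite sides of a line, with bases on it whose middle two-thirds intersect. Then $T$ and $T'$ can be cut into triangles that together form a $\gamma_0$-mesh. In each of $T,T'$, the two other sides are sides of two linked pieces, each having at least $1/\gamma_0$ of its area. If $T,T'$ have diameter at most 1 and area at least $1/\kappa$, all pieces have area at least $\kappa^{-C}$.*

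PROOF. Take the line as horizontal axis, with a common point of the middle two-thirds as origin. Let $\Delta$ have vertices $(\pm1,0)$ and $(0,1)$. Let $T_1$ be the translate of $T/20$ whose base is centered at the origin. Then $T_1=G_1\Delta$ for an upper triangular matrix $G_1$ with positive diagonal.

Write $G_1^{-1}=U_1\cdots U_r$, with all $U_j$ upper triangular and close to the identity. Under the last hypothesis we can take $r=O(\log\kappa)$, since a large shear is a diagonal conjugate of a small one. Put $G_{j+1}=G_jU_j/4$ and $T_j=G_j\Delta$. This gives nested triangles
$$T=T_0\supset T_1\supset\dots\supset T_{r+1}=4^{-r}\Delta.$$

Cut $T_j\setminus T_{j+1}$ into four triangles by joining the apex of $T_{j+1}$ to the vertices of $T_j$. Each has area at least $c|T_j|$, and adjacent pieces share whole sides, so they are linked with an absolute constant. Do the same in $T'$ with the same $r$. The two innermost triangles are mirror images, and are therefore linked. □

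We call this operation *joining*. It turns any family of triangles connected through common segments into a mesh with an absolute link constant: take a fine regular subdivision, and join one pair of small triangles across each segment. A suitable pair exists because the middle two-thirds cover more than half of the segment from each side. For a $\kappa$-model with $\kappa\ge10$, the regular $\kappa^3$-subdivision is fine enough.

Each link of a $\gamma$-mesh can be given a *port*. This is a small parallelogram centered at the midpoint of the common segment, with affine coordinates $(x,y)\in[-1,1]^2$, such that $\{x=0\}$ lies in that segment and the two halves lie in the two triangles. A triangle has at most $3\gamma$ links. When it is mapped onto the unit equilateral triangle, its linked neighbors have diameter at most $C(\gamma)$ and area at least $c(\gamma)$. So we can arrange that, in these coordinates, its half-ports have area at least $c(\gamma)$, cover at most half of it, and lie at distance at least $c(\gamma)$ from each other and from its other sides.

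**LEMMA 3.** *There are absolute constants $\gamma$ and $C$ with the following property. A $\gamma$-mesh with a flow of load at most $\Lambda$ can be refined to another $\gamma$-mesh, in a way determined by the mesh, the flow and $\Lambda$. Each new triangle has at least $1/C$ of the area of its parent. The new mesh has a flow of load at most $\Lambda/2+CS$, where $S$ is the largest relative charge of the new triangles.*

PROOF. Let $M$ be a large integer, to be chosen after $\gamma$. Put $W=M^{3/2}$ and $\omega=1/(20\gamma)$. For each triangle $T$, let $\phi_T$ be the power of 2 such that
$$1\le W\phi_T/(\Lambda\sqrt{m|T|})<2.$$

Consider a link $(T,T')$ with flow $q$, and put $\bar q=\Lambda\sqrt{m\min(|T|,|T'|)}$. Spread the flow evenly over the interval $0\le y\le\omega|q|/\bar q$ of the port's midline. In the half-port in $T$, take the *lanes*
$$j\ell\le y\le(j+1)\ell,\qquad \ell=\omega\phi_T/\bar q,\qquad -1\le j\le\lceil|q|/\phi_T\rceil.$$
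The two outer lanes carry nothing. At most one lane is partly filled. The others are *full*, and carry $\phi_T$ each.

We pair lanes around the boundary of $T$, without crossings. Among the ports that still have unpaired full lanes, take two consecutive ones with opposite directions of flow. Pair their full lanes, starting from the facing ends, until one port is exhausted. Repeat while possible. If $T$ has more than one port, also pair the last outer lane of each port with the first outer lane of the next.

The pairs form at most $6\gamma$ bundles of consecutive lanes. The unpaired full lanes all have the same direction, so the absolute flows in the unpaired lanes add up to at most
$$|D(T)|+6\gamma\phi_T.\tag{3.6}$$

Next we connect the two ends of each bundle, working in coordinates in which $T$ is equilateral with side 1. In a half-port $0\le x\le1$, displace the $i$th bundle by $y\mapsto y+3\omega i\chi(x)$. Here $\chi$ is smooth and nondecreasing, and equals 0 near $x=0$ and 1 near $x=1$. The bundles then leave through fixed disjoint intervals of length $2\omega$. As the pairing has no crossings, these intervals can be connected by disjoint smooth bands in the rest of $T$. Within its band, interpolate the position and width of the bundle smoothly between its two ends.

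The lanes of a bundle are now the sets $\Phi([0,3]\times[j/W,(j+1)/W])$ for a smooth embedding $\Phi$. In the two half-ports its first argument is $x$ and $3-x$. The $C^2$ norm and the inverse Jacobian of $\Phi$ are bounded in terms of $\gamma$ alone. Indeed, the bands depend only on the pattern of the bundles, for which there are finitely many possibilities, and on the positions of the ports, which range over a compact set. Bands for one position can be perturbed to serve all nearby positions.

Replace each paired lane by the chain of quadrilaterals with vertices $\Phi(i/M,j/W)$. Different bundles do not overlap: in a half-port they are displaced by multiples of the same interpolant of $\chi$, and elsewhere they are separated. Of an unpaired lane keep only the first quadrilateral, $0\le x\le1/M$. Cut every quadrilateral along a diagonal.

On neighboring quadrilaterals $\Phi$ differs from an affine map by $O(M^{-2})=o(1/W)$. So for large $M$ these *lane triangles* have area at least $c(\gamma)|T|/(MW)$. Consecutive triangles of a lane are linked with an absolute constant, and so are adjacent triangles in the first column of a port. Because of the outer lanes, these links connect all lane triangles of $T$.

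Across a port, the lane widths differ by a power of 2 that is at most $2\sqrt\gamma$. The lanes on the two sides are therefore nested, and triangles that meet across the midline are $8\sqrt\gamma$-linked.

Triangulate each component of the rest of $T$, and make it a mesh by fine subdivision and joining. Also join one of its small triangles to a lane triangle, along a lengthwise side of the lane. A lane triangle has only one such side, so it is joined at most once. By Lemma 2, this changes the earlier link constants, and the areas along the lanes, by absolute factors only. All the links we use have constant at most $C\sqrt\gamma$, with $C$ absolute. Fix $\gamma\ge4$ with $C\sqrt\gamma\le\gamma$.

For fixed $M$ there are finitely many combinatorial cases. In each case the ports and lane widths range over a compact set, on which the construction can locally be made continuous. So all new triangles have area at least $c(M)|T|$.

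It remains to define the flow. Keep the evenly spread flow across the ports, and send $\phi_T$ along each paired full lane. Route the flow of the unpaired lanes to a single lane triangle, through a spanning tree of lane triangles. The net amount there is $D(T)$. Distribute it through a spanning tree of all the new triangles in $T$, so that each has net outflow equal to its charge. By (3.6) the new load is at most
$$C(\gamma)\Lambda\sqrt{MW}/W+C(M)S=C(\gamma)M^{-1/4}\Lambda+C(M)S.$$
Choose $M$ so that $C(\gamma)M^{-1/4}\le1/2$. □

**LEMMA 4.** *Let the triangles of a $\gamma$-mesh hold prescribed numbers of independent uniform points, with $m|T|\ge\mu$. Suppose that the relative charges and the load of some flow are at most $S$, where $S\ge1$. There is a procedure that removes balanced parallelograms and leaves a balanced part $T^\circ$ of each $T$. Given the information it reveals, the $T^\circ$ are independent, and mapping $T$ onto the unit equilateral triangle makes $T^\circ$ a $K_T$-model, where*
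$$P(K_T>t^C)\le Ce^{-ct}\qquad(CS^2\le t\le\mu^{1/4}).\tag{3.7}$$
*We put $K_T=\infty$ if the procedure fails at a port of $T$. The outcome in $T$ depends only on the flow and on the points in $T$ and its linked neighbors.*

PROOF. Consider the port of a link $(T,T')$ with flow $q$. For $j=1,2,\dots$, cut its portion $2^{-j}\le y\le2^{1-j}$ into $2\cdot4^j$ equal strips running across the midline, and test every second strip. Put $b_j=8^{-j}m\min(|T|,|T'|)$. A strip *passes* if, in each of its two halves, the part $|x|\le1/2$ has charge greater than $\sqrt{b_j}$ and the whole half has charge less than $-2\sqrt{b_j}$. Only counts are revealed. Stop at the first $j$ for which the number $k$ of passing strips is positive and $k\sqrt{b_j}\ge|q|$.

In each of these $k$ strips, extend the parts $|x|\le1/2$ outwards until the charge is $q/k$ in $T$ and $-q/k$ in $T'$. By (F2), both values are reached. Remove the resulting parallelogram, which is balanced. When all ports have been treated, the rest $T^\circ$ of $T$ is balanced.

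Triangulate the complement of the ports in $T$ with boundedly many triangles of bounded shape and comparable size. Cut each remaining parallelogram of the ports along a diagonal, and count the points in all these triangles. Given this information, the points in each triangle are independent and uniform.

To prove (3.7), let $t\le2^j<2t$, and suppose first that the points are Poisson. The strips at stage $j$ pass independently, each with probability at least $c$. So at least $c4^j$ pass, except with probability $e^{-ct^2}$. This number suffices, since $c2^{j/2}\ge S$.

The unused end of a half-strip at stage $i\le j$ has charge below $-\sqrt{b_i}$. By the maximal inequality for the lower tail of a Poisson process, the chance that any end of length at most $1/t$ has such a charge is at most $Ct^2e^{-ct}$. Passing to the actual points by (F1) costs a factor $Ce^{2S^2}$, which is absorbed because $t\ge CS^2$.

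Finally, triangles form a Vapnik–Chervonenkis class. For such a class the supremum of the normalized empirical process exceeds $t$ with probability at most $Ce^{-t^2}$ [van der Vaart and Wellner (1996), Theorem 2.14.9]. So, except with probability $Ce^{-ct}$, every triangle in $T$ has absolute charge at most $Ct\sqrt{m|T|}$. Outside these events, all the quantities in the definition of a model are bounded by a power of $t$. □

The proof of Lemma 4 is unchanged if the intensity is constant on each triangle and differs by a factor of at most 2 between linked triangles.

### Proof of Proposition 2.

Take a $\kappa$-model with $\kappa\ge10$ and $m\ge\kappa^{C_0}$, where $C_0$ is a large absolute constant. Make it a mesh by regular $\kappa^3$-subdivision and joining, and count the points in its triangles. Let $S_0$ be their largest relative charge. A spanning tree gives a flow of load at most $\kappa^C(1+S_0)$.

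Apply Lemma 3 $\lceil C\log\kappa\rceil$ times, counting the points after each refinement. Let $S_j$ be the largest relative charge after refinement $j$, and put $S=1+\max_jS_j$. The final flow has load at most $CS$. The final triangles have areas between $\kappa^{-a}$ and $\kappa^{-6}$, where $a$ is absolute.

Each new count is conditionally binomial. By Bernstein's inequality, we have $S_0\le1+x$ and $S_{j+1}\le S_j+x$ for all $j$, except with probability $\kappa^Ce^{-cx}$, provided that $1\le x\le m^c$. On this event $S\le Cx\log\kappa$. Now apply Lemma 4 with $t=Cx^4$, and put $K=\max_TK_T$. We obtain
$$P(K>x^C)\le\kappa^Ce^{-cx}\qquad(\log\kappa\le x\le m^c).$$
Consequently, for every $p$,
$$E\min(K,m)^p\le C(p)\kappa.\tag{3.8}$$

There are at most $\kappa^a$ regions $T^\circ$. After normalization their intensities $m_T$ lie between $m\kappa^{-a}$ and $m/2$.

Suppose that $K<\infty$ and that $\Omega$ has no resolution. Then some $T^\circ$ has none. Also the event $\mathcal A_T$ occurs that no resolution of $\Omega$ has a cell containing $T^\circ$. This event does not depend on the positions of the points inside $T^\circ$, because moving points within one cell preserves a resolution. Given the revealed information, it is therefore independent of whether $T^\circ$ has a resolution.

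Moreover $\mathcal A_T\subset\mathcal E_\kappa$, since $T^\circ$ lies in a triangle of the regular $\kappa$-subdivision. With the convention $u(\infty,\cdot)=1$, it follows that
$$P(\Omega\text{ has no resolution})\le E\Big[1_{\mathcal E_\kappa}\sum_Tu(K,m_T)\Big].\tag{3.9}$$

Put $b=\max\{a(A+1)+2,\,C_0A\}$. Suppose that the asserted bound, with $C_A\ge1$, holds at all intensities up to $m/2$. Using $u\le1$ when $K\ge m$, we bound (3.9) by
$$C_A\kappa^{b-2}m^{-A}\,E\big[1_{\mathcal E_\kappa}\min(K,m)^b\big].\tag{3.10}$$
By (3.8), this is at most $C_A\kappa^bm^{-A}$ whenever $\kappa\ge\kappa_0:=\lceil\max\{10,C(b)\}\rceil$.

A model with $\kappa<\kappa_0$ is also a $k$-model for every $k\ge\kappa_0$. Apply (3.10) with $k$ in place of $\kappa$. By the Cauchy–Schwarz inequality, the failure probability is at most
$$C_Am^{-A}k^{b-2}\{C(2b)\,k\,P(\mathcal E_k)\}^{1/2}.$$
By Lemma 1 for $\kappa_0$-models, we can fix $k$, and then $m_0\ge k^{C_0}$, so that this is at most $C_Am^{-A}$ for $m\ge m_0$. Neither choice depends on $C_A$.

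Finally take $C_A=m_0^A$. The asserted bound is trivial when $m\le\max(m_0,\kappa^{C_0})$. Induction over dyadic ranges of $m$ completes the proof. □

### Proof of Theorem 1.

We may assume that $\varepsilon<1/6$ and that $n$ is large. Take a dyadic grid on $I$ with side $h$, where $1\le hn^{1/2-\varepsilon}<2$, and cut each square along a diagonal. On each triangle let $g$ be the average of $f$. Then $\|g-f\|_\infty\le Ch$. We use the charge $D(R)=\#R-n\int_Rg$, so that $D(I)=0$.

We construct a flow by the dyadic scheme of Ajtai, Komlós and Tusnády. Halve $I$ alternately in the two directions down to the grid squares, and then halve these along their diagonals. When $R$ is halved into $R_1$ and $R_2$, send the amount $(D(R_1)-D(R_2))/2$ evenly from the triangles of $R_1$ to those of $R_2$, along the rows or columns of the grid. Summed over the levels, the net outflow of each triangle is its charge.

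By Bernstein's inequality, with probability at least $1-Cn^{-A}$ all these regions have $|D(R)|\le C\sqrt{n|R|\log n}$. Each amount is shared among at least $c\sqrt{|R|}/h$ rows or columns. So each level contributes at most $C\sqrt{nh^2\log n}$ to the flow through a link. The load and the relative charges are thus at most $C(\log n)^{3/2}$.

Condition on such counts, and suppose first that the points are uniform within each triangle. Apply Lemma 4 with $t=(\log n)^4$. Except with probability $Ce^{-c(\log n)^4}$, the region $T^\circ$ is a $(\log n)^C$-model of intensity at least $cn^{2\varepsilon}$. By Proposition 2, with a sufficiently large exponent, the probability that the procedure fails in $T$ or that $T^\circ$ has no resolution is $O(n^{-A-1})$.

Given the counts, this event depends on the points in at most four triangles. The likelihood ratio of their true law to the uniform law is at most
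$$(1+Ch)^{Cnh^2}\le e^{Cnh^3}\le C.$$
So the same bound holds under the true law. There are $O(n)$ triangles. Hence, with probability at least $1-Cn^{-A}$, the removed parallelograms and the resolutions of the $T^\circ$ form a partition of $I$.

Every cell $R$ has diameter at most $Ch$ and satisfies $F_n(R)=\int_Rg$. This proves (2.1) and the assertion for $f\equiv1$. Using the one-cell partition on the exceptional event, we also obtain, for $1\le p<\infty$,
$$E\inf_Q\|H_n(\cdot|Q)-f\|_p^2\le Cn^{-1+2\varepsilon}.\tag{3.11}$$

For the lower bound, take a disc about the mode on which the eigenvalues of the Hessian lie in $[-C,-c]$. Let $U$ be the closed concentric disc of half the radius. We claim that, for every convex polygon $R\subset I$ and every constant $z$,
$$\sup_{R\cap U}|f-z|\le\frac C{|R|}\int_R|f-z|.\tag{3.12}$$

Fix $x\in R\cap U$. Shrink $R$ about $x$ by a fixed factor, so that it lies in the larger disc. Parametrize a segment of length $\ell$ from $x$ to the boundary of the shrunken set by $s\in[0,1]$, and let $\psi(s)$ be the value of $f-z$. Then $c\ell^2\le-\psi''\le C\ell^2$. Integration against the second derivative of a bump function gives $\ell^2\le C\int_0^1|\psi|s\,ds$. Since $\psi$ is within $C\ell^2$ of an affine function, it follows that $|\psi(0)|\le C\int_0^1|\psi|s\,ds$. Integrating in polar coordinates about $x$ proves (3.12).

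Let $\varphi=(f-\max_{\partial U}f)_+1_U$. The oscillation of $\varphi$ on a convex set $R$ is at most that of $f$ on $R\cap U$. Let $H$ be any histogram, and put $\Delta=\|H-f\|_2$. Applying (3.12) to each cell, with $z$ equal to its height, gives
$$\Big|\int\varphi\,dF_n-\int\varphi H\Big|\le C\int H|H-f|\le C(\Delta+\Delta^2).$$
Therefore $|\int\varphi\,dF_n-\int\varphi f|\le C(\Delta+\Delta^2)$ for every partition. Since $\varphi(X_1)$ has positive variance, the central limit theorem shows that $\mathrm{ISE}_n^*\ge c/n$ with probability bounded away from zero. Together with (3.11), this proves (2.2). □

### Proof of Theorem 2.

Choose $\hat Q$ so that $\|H_n(\cdot|Q)-\hat f_n\|_p$ is within $1/n$ of its infimum over all partitions. The choice can be made measurably from a fixed countable family that is dense in the vertex coordinates, because sufficiently close partitions have the same counts. For every $Q$, the triangle inequality gives
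$$\|H_n(\cdot|\hat Q)-f\|_p\le2\|\hat f_n-f\|_p+\|H_n(\cdot|Q)-f\|_p+1/n.$$
Take the infimum over $Q$ and apply (3.11). □

## References

AJTAI, M., KOMLÓS, J. and TUSNÁDY, G. (1984). On optimal matchings. *Combinatorica* **4** 259–264.

BARAUD, Y. and BIRGÉ, L. (2009). Estimating the intensity of a random measure by histogram type estimators. *Probab. Theory Related Fields* **143** 239–284.

CARLSSON, J. G., ARMBRUSTER, B. and YE, Y. (2010). Finding equitable convex partitions of points in a polygon efficiently. *ACM Trans. Algorithms* **6**, no. 4.

DAVYDOV, O. (2012). Approximation by piecewise constants on convex partitions. *J. Approx. Theory* **164** 346–352.

DAVYDOV, O., KOZYNENKO, O. and SKOROKHODOV, D. (2020). Optimal approximation order of piecewise constants on convex partitions. *J. Complexity* **58**. arXiv:1904.09005.

HOLROYD, A. E. and MARTIN, J. B. (2014). Poisson allocations with bounded connected cells. arXiv:1410.2642.

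KOGURE, A. (1987). Asymptotically optimal cells for a histogram. *Ann. Statist.* **15** 1023–1030.

LEIGHTON, T. and SHOR, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9** 161–187.

LUGOSI, G. and NOBEL, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.* **24** 687–706.

SCOTT, D. W. (1992). *Multivariate Density Estimation*. Wiley, New York.

SHOR, P. W. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* **6** 179–200.

STONE, C. J. (1985). An asymptotically optimal histogram selection rule. In *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **2** 513–520. Wadsworth, Belmont, Calif.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
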